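# Local Quasi-Linear Models: A Short Proof and a Correction of the Bias Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge and Braun (2026c) state the asymptotic conditional bias and variance of the degree-$k$ local polynomial estimator constrained by the equation $g'=ag+b$, and derive them for $k=1$ through a sequence of approximations. We give a short, complete proof for all degrees. An exact identity expresses both quantities through kernel averages, and one elementary lemma supplies the limits. The odd-degree bias and the variance are obtained as stated, under weaker smoothness assumptions. The even-degree bias formula is false as printed. It omits a term proportional to $a(x)g^{(k+1)}(x)$, and it requires a bandwidth condition, which is $nh^3\to\infty$ for the usual kernels. We prove the corrected formula and show that the condition is necessary when $g^{(k+1)}(x)\neq0$. The proof therefore covers every case in which the printed formula is true.

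**Keywords:** Nonparametric regression; Differential equation constraint; Asymptotic bias; Kernel average.

## 1. Introduction

Experiments on burning firebrands or growing tumours often yield few observations, but they come with a physical model in the form of an ordinary differential equation (ODE). A first-order ODE determines the derivatives of a regression curve at a point from its value there. A local polynomial fit that respects the equation thus has one free parameter, whatever its degree. Choosing the degree and the bandwidth requires knowing the bias and variance of this fit.

Ding and Wu (2014) used ODE-constrained local polynomials to estimate the parameters of an equation. Ge and Braun (2026a) studied them as curve estimators, named DE1-$k$ estimators, concentrating on exponential growth. Ge and Braun (2026b) give a formal calculation for all degrees in the exponential model. Ge and Braun (2026c), the source of the theorems considered here, treat the general linear equation, with a derivation for $k=1$ and an appeal to analogy for larger $k$. Their formulas are restated for nonlinear equations in Ge and Braun (2026d). The derivations in (2026b, c) truncate Taylor series and replace random sums by integrals without bounding the errors.

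In this paper we keep the Taylor remainder exactly, by absorbing it into one bounded function $q$. The bias constant is then a kernel moment times $q(x)$ for odd degrees, and a kernel moment times $(qf)'(x)/f(x)$ for even degrees, where $f$ is the design density. The product rule reveals the term missing from the printed formula.

The tools are classical. Centring at the true Taylor polynomial is standard in local polynomial theory (Fan and Gijbels, 1996), limits of kernel averages go back to Parzen (1962), and the truncation we use is the usual one for the weak law of large numbers (Feller, 1971). The estimator is a form of local parametric least squares (Gozalo and Linton, 2000). A bias term similar to the missing one occurs for one-parameter local density models (Hjort and Jones, 1996).

Section 2 recalls the model and the estimator, and Section 3 derives the exact identity. Section 4 states the theorems, and Section 5 applies them, giving a counterexample to the printed formula. Sections 6 and 7 contain a discussion and conclusions. Section 3 and Appendix A together form the whole proof. Appendix B examines the bandwidth condition and is not used in that proof.

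## 2. Methodology

### 2.1. Local Quasi-Linear Regression Model

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$, where $X$ has density $f$ supported on a compact interval $J$. Write $g(t)=\mathrm E(Y\mid X=t)$ and $\sigma^2(t)=\mathrm{Var}(Y\mid X=t)$. The local quasi-linear model specifies that

$$
g'(t)=a(t)g(t)+b(t),\qquad t\in J, \tag{1}
$$

with $a$ and $b$ known. In particular, $g$ is continuous on $J$. We fix an interior point $x$ of $J$ and a degree $k\ge1$. The functions $a$ and $b$ have $k-1$ derivatives at $x$, as the definition of the estimator requires.

### 2.2. DE-Constrained Local Polynomial Estimation

Given a trial value $\theta$ for $g(x)$, define trial derivatives by $d_0(\theta)=\theta$ and

$$
d_{j+1}(\theta)=\sum_{l=0}^{j}\binom jl a^{(l)}(x)\,d_{j-l}(\theta)+b^{(j)}(x),\qquad 0\le j<k. \tag{2}
$$

This recursion is Leibniz's rule applied to (1), so $d_j(g(x))=g^{(j)}(x)$. Put

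$$
g_k^*(t;\theta)=\sum_{j=0}^k d_j(\theta)\frac{(t-x)^j}{j!}.
$$

For a kernel $K$ and bandwidth $h=h_n$, write $w_i=(x_i-x)/h$. The DE1-$k$ estimator $\widehat g_k(x)$ is the value of $\theta$ that minimizes

$$
\sum_{i=1}^n\{y_i-g_k^*(x_i;\theta)\}^2K(w_i). \tag{3}
$$

If the minimizer is not unique, we set $\widehat g_k(x)=0$. We shall see that this has probability tending to zero.

## 3. The Exact Estimation Error

Let $T$ be the degree-$k$ Taylor polynomial of $g$ at $x$. By (2), $g_k^*$ is affine in $\theta$, and it equals $T$ at $\theta=g(x)$. Hence

$$
g_k^*(t;\theta)=T(t)+\{\theta-g(x)\}\,\phi(t)
$$

for a polynomial $\phi$. Since $d_0(\theta)=\theta$ and $d_1(\theta)=a(x)\theta+b(x)$, we have $\phi(x)=1$ and $\phi'(x)=a(x)$. Nothing else about $\phi$ will be needed.

Minimizing (3) is therefore a regression through the origin, and

$$
\widehat g_k(x)-g(x)=\frac{\sum_i K(w_i)\,\phi(x_i)\{y_i-T(x_i)\}}{\sum_i K(w_i)\,\phi^2(x_i)} \tag{4}
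$$

whenever the denominator is positive. Define

$$
S(L,\psi)=\frac1{nh}\sum_{i=1}^nL(w_i)\psi(x_i),\qquad
L_k(w)=w^{k+1}K(w),\qquad
q(t)=\phi(t)\,\frac{g(t)-T(t)}{(t-x)^{k+1}},
$$

with $q(x)$ defined by continuity. Let $B_n$ and $V_n$ be the bias and variance of $\widehat g_k(x)$ given $x_1,\dots,x_n$. Taking the conditional mean and variance of (4) gives the exact formulas

$$
B_n=h^{k+1}\,\frac{S(L_k,q)}{S(K,\phi^2)},\qquad
V_n=\frac1{nh}\,\frac{S(K^2,\sigma^2\phi^2)}{S(K,\phi^2)^2}. \tag{5}
$$

## 4. Theoretical Properties

Throughout, $h\to0$ and $nh\to\infty$. This standard regime is implicit in Ge and Braun (2026c) and explicit in (2026a). Each assumption below follows from the one with the same number in (2026c).

- **(I)** The derivative $g^{(k+2)}(x)$ exists.
- **(II)** The density $f$ is bounded, and is positive and differentiable at $x$.
- **(III)** The kernel $K$ is a bounded symmetric probability density.
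- **(IV)** The function $\sigma^2$ is bounded on $J$ and continuous at $x$.

Set $\mu_j=\int w^jK(w)\,dw$ and $R(K)=\int K^2(w)\,dw$. Each bias formula presupposes that the moment appearing in it is finite. For $k\le5$ this follows from the sixth moment assumed in (2026c).

**Theorem 1 (Asymptotic Conditional Bias).** *Assume (1) and (I)–(III).*

*(a) If $k$ is odd and $\mu_{k+1}<\infty$, then*

$$
B_n=\frac{g^{(k+1)}(x)}{(k+1)!}\,\mu_{k+1}h^{k+1}+o_p(h^{k+1}). \tag{6}
$$

*(b) If $k$ is even and $\mu_{k+2}<\infty$, then*

$$
B_n=\left[\frac{g^{(k+2)}(x)}{(k+2)!}+\frac{g^{(k+1)}(x)}{(k+1)!}\left\{a(x)+\frac{f'(x)}{f(x)}\right\}\right]\mu_{k+2}h^{k+2}+o_p(h^{k+2}), \tag{7}
$$

*provided that either $g^{(k+1)}(x)=0$ or*

$$
\int\min\left\{nh,\ \frac{L_k^2(w)}{nh^3}\right\}dw\to0. \tag{8}
$$

**Remark 1.** When $\int L_k^2<\infty$, condition (8) says exactly that $nh^3\to\infty$. This covers the Gaussian kernel and every compactly supported kernel. For any kernel allowed in part (b), it suffices that $nh^{k+3}\to\infty$. In particular, (8) always holds at the rate $h\asymp n^{-1/(2k+5)}$ that balances squared bias and variance. These facts are checked in Appendix B.1.

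**Theorem 2 (Asymptotic Conditional Variance).** *Assume (1) and (I)–(IV). For every $k\ge1$,*

$$
V_n=\frac{\sigma^2(x)R(K)}{nhf(x)}+o_p\!\left(\frac1{nh}\right). \tag{9}
$$

Formulas (6) and (9) are those of Ge and Braun (2026c). Their even-degree formula is (7) without the term $a(x)$, and it is stated without condition (8). The next result shows that this condition cannot be weakened.

**Proposition 1 (Necessity of the Bandwidth Condition).** *Assume (1) and (I)–(III). Let $k$ be even, $\mu_{k+2}<\infty$ and $g^{(k+1)}(x)\ne0$. If $B_n/h^{k+2}$ converges in probability to a finite constant, then (8) holds.*

Since $\mu_{k+2}>0$, Theorem 1(b) and Proposition 1 show that the printed even-degree formula is true in exactly two situations:

- $g^{(k+1)}(x)=0$;
- $a(x)=0$ and (8) holds.

In both it coincides with (7). Thus Theorem 1 contains every true instance of the original statement.

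## 5. Application

### 5.1. Exponential Growth: A Counterexample

The correction can be checked without Theorem 1. Take $g(t)=e^t$, $a=1$, $b=0$, $x=0$, $k=2$ and $h=n^{-1/9}$. Let $f$ and $K$ both be the uniform density on $[-1,1]$. All assumptions of Ge and Braun (2026c) hold. Their explicit DE1-2 estimator gives

$$
B_n=\frac{\sum_{|x_i|\le h}\phi(x_i)\{e^{x_i}-\phi(x_i)\}}{\sum_{|x_i|\le h}\phi^2(x_i)},\qquad \phi(t)=1+t+\frac{t^2}2 .
$$

Here $\phi^2(t)=1+O(|t|)$ and

$$
\phi(t)\{e^t-\phi(t)\}=\frac{t^3}{6}+\frac{5t^4}{24}+O(|t|^5).
$$

The window $[-h,h]$ contains $nh\{1+o_p(1)\}$ points, which are independent and uniform given their number. The average of their cubes is $O_p(h^3/\sqrt{nh})=o_p(h^4)$. The average of their fourth powers is $h^4/5+o_p(h^4)$. Hence

$$
B_n=\frac{h^4}{24}+o_p(h^4).
$$

This agrees with (7), whereas the printed formula gives $h^4/120$.

For $g'=\lambda g$ and any even $k$, the square bracket in (7) is

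$$
\frac{\lambda^{k+1}g(x)}{(k+1)!}\left\{\lambda+\frac{\lambda}{k+2}+\frac{f'(x)}{f(x)}\right\}.
$$

The first two terms in braces have each appeared without the other. The term $\lambda$ occurs for $k=2$ in Table 2 of the arXiv version of Ge and Braun (2026a). The term $\lambda/(k+2)$ occurs in Theorem 1 of (2026b). Both are needed.

### 5.2. Firebrand Burning Rates

The firebrand model of Ge and Braun (2026c) has $a=-2\lambda\beta u$, where $u$ is wind speed and $\lambda,\beta$ are positive parameters. With these parameters known, the correction adds $-\tfrac13\lambda\beta u\,g'''(x)\mu_4h^4$ to the DE1-2 bias. The leading biases of DE1-1 and DE1-3 are unchanged.

## 6. Discussion

The earlier derivation substitutes the ODE expressions for the derivatives of $g$, discards a Taylor remainder, passes from sums to integrals and approximates those integrals. It then repeats the process for the variance, with an expansion of $\sigma^2$. To complete that argument, one would have to bound each error and carry out the calculation for general $k$.

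Identity (5) removes most of these steps. The forcing term $b$ cancels before any limit is taken, the recursion is never solved, and no remainder is discarded. The degree enters only through fixed functions, so general $k$ takes no more work than $k=1$. A single lemma handles all three averages in (5).

Our results are pointwise and concern a random design with known $a$ and $b$. They do not address boundary points, estimated coefficients or data-driven bandwidths.

## 7. Conclusions

The bias and variance of the DE1-$k$ estimator follow, for every degree, from one least squares identity and one limit lemma. The odd-degree bias and the variance are as Ge and Braun stated. The even-degree bias has the stated order under (8), but $f'(x)/f(x)$ must be replaced by $a(x)+f'(x)/f(x)$ in its leading constant.

## Appendix A. Proofs of Theorems 1 and 2 for All $k$

### A.1. Limits of Kernel Averages

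**Lemma 1.** *Assume (II). Let $L$ be integrable on $\mathbb R$, and let $\psi$ be bounded and measurable on $J$. Put $F=\psi f$ on $J$ and $F=0$ elsewhere.*

*(i) If $\psi$ is continuous at $x$, then $S(L,\psi)\to_p F(x)\int L(w)\,dw$.*

*(ii) If $\psi$ is differentiable at $x$, $L$ is odd, $wL(w)$ is integrable and $\int\min\{nh,L^2/(nh^3)\}\,dw\to0$, then $h^{-1}S(L,\psi)\to_p F'(x)\int wL(w)\,dw$.*

*Proof.* Let $j=0$ in case (i) and $j=1$ in case (ii). Put $A=\{w:|L(w)|>nh^{1+j}\}$, with Lebesgue measure $|A|$, and put $Z=h^{-j}S(L\mathbf 1_{A^c},\psi)$. Then

$$
\Delta:=nh|A|+\frac{1}{nh^{1+2j}}\int_{A^c}L^2\,dw=\int\min\left\{nh,\frac{L^2}{nh^{1+2j}}\right\}dw\to0 .
$$

In case (ii) this limit is assumed. In case (i) it follows by dominated convergence, because the integrand is at most $|L|$ and tends to zero.

The $w_i$ are independent with density $hf(x+hw)$, so

$$
\Pr\{Z\ne h^{-j}S(L,\psi)\}\le\Delta\sup f,\qquad \mathrm{Var}(Z)\le\Delta\sup(\psi^2f).
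$$

By Chebyshev's inequality, it remains to find the limit of

$$
\mathrm E Z=\int_{A^c}w^jL(w)\,G(hw)\,dw,\qquad
G(u)=\begin{cases}F(x+u),&j=0,\\[2pt] \{F(x+u)-F(x)\}/u,&j=1.\end{cases}
$$

For $j=1$ we have used $\int_{A^c}L=0$, which holds because $L$ is odd.

In both cases $G(u)\to F^{(j)}(x)$ as $u\to0$. Since $F$ is bounded, $G$ is therefore bounded. As $w^jL$ is integrable and $|A|\le\Delta/(nh)\to0$, extending the integral from $A^c$ to $\mathbb R$ changes it by $o(1)$. Dominated convergence now gives $\mathrm EZ\to F^{(j)}(x)\int w^jL(w)\,dw$. ∎

### A.2. Proof of Theorem 1

Lemma 1(i) gives $S(K,\phi^2)\to_p f(x)>0$. Hence, with probability tending to one, the minimizer of (3) is unique and (5) holds.

Write $c_j=g^{(j)}(x)/j!$. By Taylor's theorem,

$$
q(x+u)=\{1+a(x)u+o(u)\}\{c_{k+1}+c_{k+2}u+o(u)\},
$$

so $q(x)=c_{k+1}$ and $q'(x)=c_{k+2}+a(x)c_{k+1}$. The function $q$ is continuous on $J$, and hence bounded.

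For odd $k$, formula (5) and Lemma 1(i) give $B_n/h^{k+1}\to_p q(x)\mu_{k+1}$, which is (6).

For even $k$, the function $L_k$ is odd. Under (8), formula (5) and Lemma 1(ii) give

$$
\frac{B_n}{h^{k+2}}\to_p\frac{(qf)'(x)}{f(x)}\,\mu_{k+2}
=\left[c_{k+2}+c_{k+1}\left\{a(x)+\frac{f'(x)}{f(x)}\right\}\right]\mu_{k+2},
$$

which is (7).

If instead $c_{k+1}=0$, write $q(t)=(t-x)r(t)$, where $r$ is continuous on $J$ and $r(x)=c_{k+2}$. Then $h^{-1}S(L_k,q)=S(L_{k+1},r)$, and Lemma 1(i) gives (7). ∎

### A.3. Proof of Theorem 2

By Lemma 1(i), $S(K^2,\sigma^2\phi^2)\to_p\sigma^2(x)f(x)R(K)$ and $S(K,\phi^2)\to_pf(x)$. Substituting in (5) gives (9). ∎

## Appendix B. The Bandwidth Condition

Here $k$ is even and $\mu_{k+2}<\infty$. The minimum of two nonnegative numbers is at most their geometric mean, so the integrand in (8) is at most $|L_k|/h$. For each fixed $\epsilon>0$, therefore,

$$
\int_{|w|>\epsilon/h}\min\left\{nh,\frac{L_k^2}{nh^3}\right\}dw\le\frac1\epsilon\int_{|w|>\epsilon/h}w^{k+2}K(w)\,dw\to0. \tag{10}
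$$

### B.1. Proof of Remark 1

If $\int L_k^2<\infty$, then $nh^3\to\infty$ implies (8) directly. Conversely, suppose that $nh^3\le M$ along a subsequence. Along it, the integral in (8) is eventually at least $\int\min\{1,L_k^2/M\}\,dw>0$, so (8) fails.

For a general kernel, the part of the integral in (8) over $|w|\le1/h$ is at most $\mu_{k+2}(\sup K)/(nh^{k+3})$. Together with (10), this shows that $nh^{k+3}\to\infty$ suffices. ∎

### B.2. Proof of Proposition 1

We use the classical symmetrization argument for the converse of the weak law (Gnedenko and Kolmogorov, 1954). For each $n$, the variables $\xi_i=L_k(w_i)q(x_i)/(nh^2)$ are independent and identically distributed. By the hypothesis, formula (5) and the limit $S(K,\phi^2)\to_pf(x)$, their sum converges in probability to a constant.

The characteristic function $\chi_n$ of $\xi_1$ thus satisfies $|\chi_n(s)|^{2n}\to1$ uniformly for $s\in[0,1]$. Since $1-y\le-\log y$ for $y>0$,

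$$
n\,\mathrm E\bigl[1-\cos\{s(\xi_1-\xi_2)\}\bigr]=n\{1-|\chi_n(s)|^2\}\to0
$$

uniformly on $[0,1]$. Integrate over $s$, and use $1-(\sin y)/y\ge c\min(1,y^2)$ for an absolute constant $c>0$. This gives

$$
n\,\mathrm E\min\{1,(\xi_1-\xi_2)^2\}\to0 .
$$

As $q(x)\ne0$ and $f(x)>0$, we can choose $[x-\epsilon,x+\epsilon]\subset J$ on which $q$ has constant sign and both $|q|$ and $f$ are bounded away from zero. Since $wL_k(w)\ge0$, each of the events $\{\xi_2\ge0\}$ and $\{\xi_2\le0\}$ has probability at least some $p>0$ that does not depend on $n$. Given $\xi_1$, we therefore have $|\xi_1-\xi_2|\ge|\xi_1|$ with probability at least $p$. It follows that

$$
n\,\mathrm E\min(1,\xi_1^2)=\int_{x+hw\in J}\min\left\{nh,\frac{L_k^2(w)\,q^2(x+hw)}{nh^3}\right\}f(x+hw)\,dw\to0 .
$$

By the lower bounds on $|q|$ and $f$, the part of the integral in (8) over $|w|\le\epsilon/h$ tends to zero. The remaining part tends to zero by (10). ∎
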